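# A Speed Limit on Profit-Optimal LLM Training under Cournot Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the growth of spending on large language models (LLMs) is rational seems to depend on something nobody can yet measure: what better models will be worth. We show that competition can remove this dependence. In our model, forward-looking firms commit to which LLMs to train and when, discount at rate $r$, and compete in quantities of tokens. Each model's training cost falls at rate $g\ge r$, and its serving cost is constant. Quality shifts a fixed, convex inverse demand curve with decreasing marginal revenue. The scaling laws and the value of quality are arbitrary.

We prove that in every pure equilibrium where at least $N\ge2$ firms always sell, training expenditure grows in the long run by a factor of at most $(N/(N-1))^2$ every $L=r^{-1}\ln(1+r/g)$ years. Unless the market is repeatedly monopolized, spending therefore at most quadruples every $L$ years. The constant 4 is best possible, while with a single seller no bound exists. If the Herfindahl index stays below $h$, the growth rate is at most $(1+O(h))\,h(g+r)$, and $(1-O(h))\,hg$ is attainable. We also characterize the finite training schedules that are optimal for some monopolist. If training costs fall $4.1\times$ per year and $r=0.1$, the limit is $3.3\times$ per year with three sellers and $1.9\times$ with five. Both are below recently reported growth.

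## 1 Introduction

The cost of frontier training runs has been multiplying every year. Scaling laws predict how much quality this money buys (Hoffmann et al., 2022), but they do not say what the quality is worth.

Hao and Merrill (2026) ask whether this growth is profit-optimal. They study a monopolist that trains one model, and bound its optimal expenditure in terms of an exponent $\gamma$ that links quality to demand. Their verdict turns on that exponent: observed growth exceeds their bound at $\gamma=0$ and meets it near $\gamma=-0.77$. Competition, other scaling laws, superlinear returns to quality, and accelerating progress are left open. Someone who expects the value of quality to grow super-exponentially, as Altman (2025) does, can simply reject their family of demand curves.

In this paper, we ask which growth rates are profit-optimal for *some* value of quality and *some* scaling law. For a single seller, arbitrarily fast growth is. With two or more sellers, there is a speed limit that depends only on the number of sellers, the discount rate, and the rate at which training gets cheaper.

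The reason is as follows. A firm can always train a model a little sooner by paying a little more, so it moves the release forward until the model is expensive relative to the profit it adds. The model then needs time on the market to pay for itself. A release that leaves rivals in business can enlarge the market only by a bounded factor, and each enlargement comes at the expense of earlier models. Growth must therefore be paid for with market share held over time, and the industry has only one unit of market share to distribute.

We first extend Hao and Merrill's model to firms that commit to release schedules and compete in quantities (Sections 2 and 3). Demand and each model's serving cost are fixed over time, and we study pure equilibria.

Section 4 gives the main results. With at least $N\ge2$ sellers and $r\le g$, expenditure grows at rate at most $\frac2L\ln\frac N{N-1}$ (Theorem 1). A second bound uses the Herfindahl index (Theorem 2). Equilibria with a stream of entrants show that the first bound is exact for $N=2$, and that the second is asymptotically exact when concentration and $r/g$ are small (Theorem 3). Modified limits hold under accelerating progress, market growth, product differentiation, falling serving costs, and loss-making releases (Theorem 4).

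Section 5 determines which finite schedules a monopolist could rationally follow. Finally, Sections 6 and 7 compare the limits with reported trends and discuss the assumptions behind them.

## 2 Setup: Competing LLM Firms and Release Timing

There are finitely or countably many firms. Time $\tau\ge0$ is measured in years, and $x_+=\max\{x,0\}$.

### 2.1 Consumer Behavior

Firm $i$ sells $t_i$ tokens per year from a model of quality $q_i$. With $T=\sum_jt_j$, it receives the price
$$p_i=\omega f(q_i)+P(T).$$
The *linking function* $f$ is arbitrary. The function $P$ is twice continuously differentiable on $(0,\infty)$, with $P'<0$ and
$$0\le\chi(T)<2,\qquad\text{where }\chi(T)=-TP''(T)/P'(T).$$
In words, inverse demand is convex and marginal revenue is decreasing. Hao and Merrill's demand is $P(T)=-\delta T$. Exponential demand and demand of any constant elasticity above one also qualify.

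### 2.2 LLM Scaling

A *design* is a pair $(v,x)$. Its *value* $v$ is $\omega f(q)$ minus the cost of serving one token. Training it at date $\tau$ costs $xe^{-g\tau}$, where $x>0$, and $g>0$ is the rate of efficiency growth.

Each firm has a fixed *menu* of designs, and menus may differ across firms. We require only that every model have a finite, positive monopoly output $T_v$, defined by $v+P(T_v)+T_vP'(T_v)=0$.

For example, under the Leontief law $q=\min\{an^\alpha,bd^\beta\}$ with hardware efficiency $E$, reaching quality $q$ costs
$$\frac{6nd}{E}=\frac{6q^{1/\alpha+1/\beta}}{Ea^{1/\alpha}b^{1/\beta}}.$$
Here $g$ is the growth rate of the denominator. The same holds for any law that depends on parameters and data through $a^{1/\alpha}n$ and $b^{1/\beta}d$, including the Chinchilla law.

### 2.3 Profit Maximization Problem

At date 0, finitely many firms own a model, and (except in Section 5) at least one does. A *plan* specifies which designs a firm releases at which dates $\tau>0$, with at most one per date. A release is paid for on its date and replaces the firm's previous model. We consider profiles with finitely many releases in each bounded interval. Different firms may release simultaneously.

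At each date, the firms that own models play the Cournot equilibrium of the token market and earn operating profits $\pi_i=(v_i+P(T))t_i$. Profits and training costs are discounted at rate $r>0$.

A profile of plans is an *equilibrium* if no firm has an alternative plan whose discounted gain up to horizon $\tau$ has a positive lower limit as $\tau\to\infty$. When payoffs converge, this is pure Nash equilibrium in plans. The definition also covers markets that grow faster than $r$.

A *seller* is a firm with $t_i>0$. Market shares are $s_i=t_i/T$, and the *Herfindahl index* is $H=\sum_is_i^2$. If $K(\tau)$ is the industry's cumulative training expenditure, its *growth rate* is
$$\lambda=\limsup_{\tau\to\infty}\frac{\ln(1+K(\tau))}{\tau}.$$
Our bounds use the constants
$$L=\frac1r\ln\Big(1+\frac rg\Big),\qquad \ell_N=\ln\frac N{N-1}.$$
Note that $g\le1/L\le g+r$.

**Related Approaches.** The commitment game follows Reinganum (1981), and the marginal condition for timing an innovation goes back to Barzel (1968). Fudenberg and Tirole (1985) study adoption without commitment. Mookherjee and Ray (1991) and Götz and Åstebro (2006) study successive generations of a technology.

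The closest ideas are those of Dasgupta and Stiglitz (1980), who relate research spending to the number of firms, and Peretto (1999), who finds that fragmentation slows growth in a symmetric growth model. From Sutton (1998) we take the aim of finding bounds that hold across many equilibria. His bounds restrict concentration given the returns to quality, whereas ours restrict growth given concentration.

For LLMs, Huang et al. (2026) and Qiu et al. (2026) analyze competition under compute constraints, and Zhang et al. (2026) study obsolescence and release timing under logit demand. The time scale $1/g$ also appears in "wait calculations" (Gottbrath et al., 1999; Liu and Zheng, 2026). We know of no earlier bound on expenditure growth that is uniform over technologies and over the value of quality.

## 3 Behavior of Competing Firms

We measure each firm by the square root of its profit, and the market by the sum:
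$$z_i=\sqrt{\pi_i},\qquad Z=\sum_iz_i.$$
Under linear demand with $\delta=1$, these are just $t_i$ and $T$. The first lemma says that growth in $Z$ is taken at least one-for-one from every seller that stands still. Acquiring a first model counts as a rise in value.

**Lemma 1 (Crowding).** *The Cournot equilibrium exists and is unique, and $s_i=z_i/Z$. Suppose some values rise and none falls, and mark the new equilibrium with primes. Then $Z'\ge Z$, and every firm whose value is unchanged satisfies*
$$z_i'\le\big(z_i-(Z'-Z)\big)_+\qquad\text{and}\qquad z_i'Z'\le z_iZ.\tag{1}$$

*Proof.* We use the standard reduction to total output (see Novshek, 1985). Profit is strictly concave in a firm's own output, because $2P'+t_iP''\le2P'+TP''<0$. Equilibria therefore correspond to solutions of
$$\sum_is(v_i,T)_+=1,\qquad s(v,T)=\frac{v+P(T)}{T|P'(T)|},$$
and the summands are the market shares. We have $s(v,T)\le1$ exactly when $T\ge T_v$.

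Let a dot denote differentiation in $\ln T$. Then $\dot s=-1-(1-\chi)s$, which is less than $s-1$ when $0<s\le1$. So $s$ decreases strictly from 1 at $T_v$, reaches 0 at a finite output, and is negative afterwards. Hence there is a unique solution $T$, and it is nondecreasing in each value.

The first-order conditions give $\pi_i=t_i^2|P'(T)|$. Thus $Z=T\sqrt{|P'(T)|}$, $z_i=s_iZ$, and $\dot Z=(1-\chi/2)Z>0$. For a seller of fixed value,
$$\dot z_i+\dot Z=Z\big[\dot s_i+(1+s_i)(1-\chi/2)\big]=-\tfrac12\chi Z(1-s_i)\le0.$$
This proves the first inequality. The second follows because $(z-\xi)(Z+\xi)\le zZ$ whenever $z\le Z$ and $\xi\ge0$. ∎

In particular, a firm's profit is nondecreasing in its own value.

Now fix a date at which a nonempty set $S$ of firms release. Superscripts $-$ and $+$ denote quantities just before and just after that date. Let $\hat z_i$ and $\hat Z_i$ be what $z_i$ and $Z$ would be if only firm $i$'s release took place. For $i\notin S$, put $\hat z_i=z_i^-$ and $\hat Z_i=Z^-$.

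For $i\in S$, let $C_i$ be the training cost and put $J_i=(g+r)C_i$. Let $\pi_i(u)$ be the new model's profit at age $u$, set to zero once the model is replaced.

**Lemma 2 (Timing).** *In equilibrium, every release raises its owner's value and satisfies*
$$\hat z_i^2-(z_i^-)^2\le J_i,\tag{2}$$
$$\int_0^Ue^{-ru}\pi_i(u)\,du\ge J_i\int_0^Ue^{-(g+r)u}\,du\qquad\text{for all }U\in(0,\infty].\tag{3}$$
*In particular, $0<J_i\le(z_i^+)^2$.*

*Proof.* If a release did not raise value, a short postponement would save money and lose no profit.

Releasing $\varepsilon$ years earlier adds $\varepsilon(\hat z_i^2-(z_i^-)^2)+o(\varepsilon)$ in profit and $\varepsilon J_i+o(\varepsilon)$ in cost. This gives (2).

For (3), postpone the release by $U$, or cancel it if $U=\infty$ or it is replaced by age $U$. This saves at least the right side and loses at most the left side. Letting $U\to0$ gives the last claim. ∎

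Consequently $Z$ never falls in equilibrium. Define the *size* of a release as
$$w_i=z_i^+-\sqrt{(z_i^+)^2-J_i}\in(0,z_i^+],\qquad\text{so that}\qquad J_i=w_i(2z_i^+-w_i)\ge z_i^+w_i.$$
Also put $D=Z^+-Z^-$, $D_i=\hat Z_i-Z^-\in[0,D]$, and $G_i=\hat z_i-z_i^-$. The next two lemmas show that growth requires size, and that size requires time on the market.

**Lemma 3 (Growth).** *In equilibrium, if there are at least $N\ge2$ sellers after a release date, then*
$$ND\le\sum_{i\in S}G_i\le\sum_{i\in S}w_i\le Z^+\qquad\text{and}\qquad\ln\frac{Z^+}{Z^-}\le\ell_N\sum_{i\in S}\frac{w_i}{Z^+}\le\ell_N.$$

*Proof.* Let $\mathcal N\supseteq S$ be the set of sellers after the date. We may take $N=|\mathcal N|$. Apply Lemma 1 first to the releases of $j$'s rivals, and then to $i$'s release alone:
$$\hat z_j-z_j^+\ge D-D_j\qquad(j\in\mathcal N),\tag{4}$$
$$G_i\ge D_i+\sum_{j\ne i}\min\{D_i,z_j^-\}\qquad(i\in S).\tag{5}$$

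By (4), $z_i^+\le\hat z_i$, so (2) gives $(z_i^+)^2-J_i\le(z_i^-)^2$. Hence
$$w_i=\frac{J_i}{z_i^++\sqrt{(z_i^+)^2-J_i}}\ge\frac{\hat z_i^2-(z_i^-)^2}{\hat z_i+z_i^-}=G_i.$$
Also $\sum_Sw_i\le\sum_Sz_i^+\le Z^+$. To prove $\sum_SG_i\ge ND$, we distinguish two cases.

*Case 1: $\sum_jD_j\le D$.* This includes the case of a single release. By (4),
$$\sum_SG_i=\sum_{\mathcal N}(\hat z_j-z_j^+)+\sum_{\mathcal N}(z_j^+-z_j^-)\ge\Big(ND-\sum_jD_j\Big)+D\ge ND.$$

*Case 2: $\sum_jD_j>D$.* Since $G_j\le z_j^+$, (4) gives $z_j^-\ge D-D_j$ for every $j\in\mathcal N$. Summing (5) over $S$ and collecting terms by $j$,
$$\sum_SG_i\ge\sum_{j\in\mathcal N}\Big[D_j+\min\Big\{\sum_{i\ne j}D_i,\ z_j^-\Big\}\Big]\ge ND.$$

Finally, let $\xi=\sum_Sw_i/Z^+\in[0,1]$. Then $\ln(Z^+/Z^-)\le-\ln(1-\xi/N)\le\xi\ell_N$ by convexity. ∎

**Lemma 4 (Payback).** *Let $r\le g$. In equilibrium, every released model satisfies*
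$$\frac{w_i}{Z^+}\le\frac1L\int s_i(\tau)\,d\tau,$$
*where the integral runs over the dates at which that model is served.*

*Proof.* Let $\xi=w_i/z_i^+\in(0,1]$ and $\varrho=r/(g+r)\le\frac12$, so that $e^{-rL}=1-\varrho$. The function
$$\xi\mapsto\varrho\xi(2-\xi)-1+(1-\varrho)^\xi$$
vanishes at 0 and 1. Its second derivative is at most $-2\varrho+\ln^2(1-\varrho)\le-2\varrho+4\varrho^2\le0$. It is therefore nonnegative on $[0,1]$.

Write $\int_0^\infty\pi_i(u)\,du=(z_i^+)^2U$, where $U$ may be infinite. By Lemma 1, $\pi_i(u)\le(z_i^+)^2$, so discounted profit is at most $(z_i^+)^2(1-e^{-rU})/r$. By (3), it is at least $J_i/(g+r)$. Thus
$$1-e^{-rU}\ge\varrho\xi(2-\xi)\ge1-e^{-r\xi L}.$$
So $U\ge\xi L$, that is, $\int\pi_i\ge Lz_i^+w_i$.

While the model is served, (1) gives $\pi_i=s_i\,z_iZ\le s_i\,z_i^+Z^+$. Integrating proves the claim. ∎

## 4 Speed Limits Based on Market Concentration

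### 4.1 At Least $N$ Sellers

Lemmas 3 and 4 charge each increase in $\ln Z$ to market share that the responsible model later holds. Since shares sum to one, we obtain our main result. The proof is in Appendix A.

**Theorem 1.** *Let $r\le g$ and $N\ge2$. Consider any menus and any equilibrium of the model in Section 2. If there are at least $N$ sellers throughout $[0,\tau]$, then*
$$Z(\tau)^2\le4Z(0)^2\Big(\frac N{N-1}\Big)^{2+2\tau/L},$$
*and no training run up to date $\tau$ costs more than $Z(\tau)^2/(g+r)$. If there are at least $N$ sellers at all dates, then*
$$\lambda\le\frac2L\ln\frac N{N-1}.$$

Neither the linking function nor the scaling law appears in the rate. The sellers need not be symmetric, and their identities may change over time.

The proof works from any starting date. Hence, if expenditure grows faster than fourfold every $L$ years, a single firm must hold the entire market at arbitrarily late dates.

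### 4.2 Bounded Herfindahl Index

If $H\le h$, there are at least $1/h$ sellers, so Theorem 1 gives a limit of about $2h/L$. For small $h$ and $r/g$, this can be halved. The proof is in Appendix B.

**Theorem 2.** *Consider any menus and any equilibrium of the model in Section 2 with $H\le h<1$ at all dates. Then*
$$\lambda\le(g+r)\,h\Big(\frac{1+h}{1-h}\Big)^2.$$
*If no two releases share a date, then $\lambda\le(g+r)\,h\,\frac{1+h}{1-h}$.*

### 4.3 Attaining the Limits

The following equilibria are constructed in Appendix C. They use linear demand and an infinite stream of entrants, each with one proprietary design.

**Theorem 3.** *For all $g,r>0$, there are menus and equilibria with each of the following properties.*

1. *There is one seller at all dates, and $\lambda$ is arbitrarily large.*
2. *There are two sellers at all dates, and $\lambda$ is arbitrarily close to $(\ln4)/L$.*
3. *For any given $N\ge2$, there are $N$ sellers at all dates, and $\lambda\ge\frac43g\ell_N$.*
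4. *For any given small $h$, $H\le h$ at all dates, and $\lambda\ge(1-O(h))\,gh$.*

For $r\le g$, a second seller therefore lowers the supremum of equilibrium growth rates from infinity to exactly $(\ln4)/L$. For larger $N$, Theorem 1 is tight within a factor of $\frac32(1+r/g)$.

As $h$ and $r/g$ tend to zero, the supremum is $(1+o(1))\,gh$. In that regime, the largest possible elasticity of training expenditure with respect to efficiency is the Herfindahl index.

### 4.4 Variants of the Model

The argument tolerates several changes to the model, taken one at a time. The proof is in Appendix D.

**Theorem 4.** *Suppose there are at least $N\ge2$ sellers at all dates. In parts 1–4, consider an equilibrium of the modified model.*

1. **Accelerating progress.** *Let training cost $x/\mathcal E(\tau)$, where $\mathcal E'/\mathcal E$ is positive, continuous and nondecreasing. Then a run at date $\tau$ costs $O\big((\mathcal E(\tau)e^{r\tau})^{2\ell_N}\big)$.*

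2. **Market growth.** *Replace $P(T)$ by $P(e^{-m\tau}T)$, where $m\ge0$. Then*
$$\lambda\le m+2\ell_N(g+\max\{r,m\}).$$

3. **Differentiated products.** *Let $p_i=\omega f(q_i)-t_i-\theta\sum_{j\ne i}t_j$, where $0<\theta\le1$. Then*
$$\lambda\le\frac{2(g+r)}{\theta(2-\theta)}\ln\Big(1+\frac{2-\theta}{\theta(N-1)}\Big).$$

4. **Falling serving costs.** *Let $P(T)=-T$, and let every design's serving cost fall exponentially in calendar time at rate $\eta>0$. Suppose that, for all but finitely many models, serving cost at release is at most $\nu$ times the profit per token. Then*
$$\lambda\le2(1+\nu)^2(g+r)\ell_N+2\eta\nu.$$

5. **Loss-making releases.** *Drop the equilibrium requirement. Suppose that releases have distinct dates, raise their owners' values, and satisfy (2). If each model's discounted profit is at least a fraction $\varphi>0$ of its cost, then $\lambda\le2(g+r)\ell_N/\varphi$.*

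Part 4 covers Hao and Merrill's serving cost $2n/E$ when $E$ grows exponentially and parameter efficiency is fixed. If released models have $d\ge n$, then $C_i=6nd/E$ and Lemma 2 give
$$\frac{2n}E\le\sqrt{\frac{2C_i}{3E}}\le z_i^+\sqrt{\frac2{3(g+r)E}}.$$
Profit per token is $z_i^+$, so every $\nu>0$ is admissible, and $\lambda\le2(g+r)\ell_N$.

## 5 Profit-Optimal Schedules in the Monopoly Regime

We now consider an industry with only one firm, which need not own a model at date 0. For finite schedules, the restrictions that profit maximization places on dates and costs can be listed completely. The proof is in Appendix E.

**Theorem 5.** *Let $0<\tau_1<\dots<\tau_M$ and $C_1,\dots,C_M>0$, and put $\mu_k=C_{k+1}/C_k$. These are the release dates and costs of a monopolist's optimal plan for some menu if and only if*
$$e^{r(\tau_{k+1}-\tau_k)}\ge\mu_k\Big[\big(1+1/\mu_k\big)^{1+r/g}-1\Big]\qquad\text{for all }k<M.\tag{6}$$
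*When (6) holds, one may use linear demand, the Leontief law, zero serving costs, and a nondecreasing step function $f$.*

The right side of (6) decreases in $\mu_k$ and tends to $e^{rL}$. A monopolist therefore never retrains within $L$ years, but raising its budget faster only makes the schedule *easier* to rationalize.

With $g=1.41$ and $r=0.1$, a gap of 0.96 years suffices for every $\mu_k\ge1$. So every finite increasing sequence of annual budgets is optimal for some demand curve.

## 6 Empirics: Reported Growth and the Speed Limit

Hao and Merrill (2026) report annual growth of $5\times$ in training compute, $1.37\times$ in hardware efficiency, and $3\times$ in algorithmic efficiency. Dollar cost then grows by $5/1.37\approx3.6\times$ per year.

We read algorithmic efficiency as the reduction in compute needed for a given quality, as in Ho et al. (2024). This gives $g=\ln4.11\approx1.41$. With $r=0.1$, $L$ is about 0.68 years, and Theorem 1 gives the following limits on annual growth.

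| Sellers | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Current trends ($g=1.41$) | none | 7.6× | 3.3× | 2.3× | 1.9× | 1.4× |
| Hardware stalls ($g=1.10$) | none | 4.9× | 2.5× | 1.9× | 1.7× | 1.3× |

In the baseline model, no linking function sustains $3.6\times$ growth with three or more sellers. The limit also binds quickly: with five sellers, $Z^2$ cannot grow at that pace for even three years.

Du (2026) estimates a Herfindahl index of about 0.21 for LLM inference in early 2026. At that level and with distinct release dates, Theorem 2 gives a limit of $1.6\times$ per year.

These comparisons depend on the inputs. Cottier et al. (2024) estimate slower cost growth of $2.4\times$, which exceeds the limit from four sellers on. Hao and Merrill assign the factor of 3 to the product $ab$. With $\alpha=\beta=0.3$, that reading gives $g\approx3.98$, and $3.6\times$ exceeds the limit only from seven sellers on.

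## 7 Discussion: Can Current Growth Survive Competition?

Within our model, returns to quality cannot sustain reported growth while several firms keep selling. This does not show that current spending is irrational. It shows that a justification must appeal to something besides the value of better models.

### 7.1 Relation to Existing Narratives

Altman (2025) argues from the super-exponential value of intelligence to continued exponential investment. Our model admits his premise, and exponential growth is indeed possible. But however valuable quality is, growth above $(\ln4)/L$ requires recurring monopoly.

Another explanation is that adoption is spreading for reasons unrelated to model quality. By Theorem 4(2), sustaining $3.6\times$ growth with five sellers requires the market to expand by at least 58% per year at fixed quality. This may be plausible today, but the resulting growth lasts only as long as the expansion.

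A third explanation is recursive self-improvement. If it accelerates industry-wide efficiency along a path that each firm takes as given, Theorem 4(1) applies. With three or more sellers, $2\ell_N<1$, so the cost of a run is sublinear in $\mathcal E(\tau)e^{r\tau}$.

### 7.2 Key Assumptions

Firms commit to their plans. Without commitment, they may accept losses on one model to secure a later position. Theorem 4(5) quantifies the losses that faster growth would require, but we do not analyze subgame-perfect equilibria. We also do not claim that every collection of menus has a pure equilibrium.

Inequality (2) assumes that money can always bring a training run slightly forward. It can fail when compute or data is rationed, or when a design has not yet been discovered.

Finally, each firm serves one model for profit, and sellers take business from one another. The limit weakens as products become more differentiated, and sellers in separate markets should not be counted together. Where serving costs are large and falling quickly, only the weaker bound of Theorem 4(4) applies.

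### 7.3 Future Work

The exact limit for $N\ge3$ remains open. It would also be useful to know whether a similar limit holds under price competition, or for Markov-perfect equilibria.

## References

- Altman, S. (2025). Three observations. Blog post.
- Barzel, Y. (1968). Optimal timing of innovations. *Review of Economics and Statistics* 50.
- Cottier, B., et al. (2024). The rising costs of training frontier AI models. arXiv:2405.21015.
- Dasgupta, P., and Stiglitz, J. (1980). Industrial structure and the nature of innovative activity. *Economic Journal* 90.
- Du, M. (2026). Tiered super-Moore's law. arXiv:2603.28576.
- Fudenberg, D., and Tirole, J. (1985). Preemption and rent equalization in the adoption of new technology. *Review of Economic Studies* 52.
- Gottbrath, C., et al. (1999). The effects of Moore's law and slacking on large computations. arXiv:astro-ph/9912202.
- Götz, G., and Åstebro, T. (2006). Diffusion of new technology: The case of multiple generations. Working paper.
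- Hao, S., and Merrill, W. (2026). A theory of training profit-optimal LLMs. arXiv:2605.16430.
- Ho, A., et al. (2024). Algorithmic progress in language models. arXiv:2403.05812.
- Hoffmann, J., et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- Huang, D., Jiang, S., Wu, B., and Xu, X. (2026). When money cannot buy compute. arXiv:2612.28958.
- Liu, Z., and Zheng, R. (2026). The big sleep theory. arXiv:2612.38354.
- Mookherjee, D., and Ray, D. (1991). On the competitive pressure created by the diffusion of innovations. *Journal of Economic Theory* 54.
- Novshek, W. (1985). On the existence of Cournot equilibrium. *Review of Economic Studies* 52.
- Peretto, P. (1999). Cost reduction, entry, and the interdependence of market structure and economic growth. *Journal of Monetary Economics* 43.
- Qiu, T., Jagadeesan, M., Laufer, B., and Heidari, H. (2026). Compute allocation under model-provider competition. arXiv:2612.04374.
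- Reinganum, J. (1981). On the diffusion of new technology: A game theoretic approach. *Review of Economic Studies* 48.
- Sutton, J. (1998). *Technology and Market Structure*. MIT Press.
- Zhang, Y., Zhang, T., and Xu, Q. (2026). The economic depreciation of artificial intelligence capital. arXiv:2601.12339.

## Appendix A: Proof of the $N$-Seller Result (Theorem 1)

Fix $\tau$. We may assume $Z(\tau)>2Z(0)$. Let $\tau'\le\tau$ be the first date with $Z(\tau')\ge Z(\tau)/2$, and call a release *early* if it occurs strictly before $\tau'$.

By (1), an early model can sell only while
$$Z<z_i^++Z^+\le2Z^+<Z(\tau).$$
So all its sales occur before $\tau$. Each firm serves one model at a time, and Lemma 4 therefore gives
$$\sum_{\text{early releases}}\frac{w_i}{Z^+}\le\frac1L\int_0^\tau\sum_is_i=\frac\tau L.$$

Apply Lemma 3 to the early dates, and bound the jump in $\ln Z$ at $\tau'$ by $\ell_N$:
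$$\ln\frac{Z(\tau)}{2Z(0)}\le\ln\frac{Z(\tau')}{Z(0)}\le\ell_N\Big(1+\frac\tau L\Big).$$
This is the first claim. The bound on each run follows from $J_i\le(z_i^+)^2\le Z(\tau)^2$.

Finally, sum (3) with $U=1$ over all releases up to $\tau$. Since $\sum_i\pi_i\le Z^2$,
$$\big(1-e^{-(g+r)}\big)K(\tau)\le(\tau+1)\,Z(\tau+1)^2.\tag{7}$$
Hence $\lambda\le2\ell_N/L$. ∎

## Appendix B: Proof of the Herfindahl Result (Theorem 2)

Let $\psi(s)=s/(1+s)^2$, which is increasing and concave on $[0,1]$. Define the potential
$$\Phi=\sum_i\phi_i,\qquad\phi_i=\Big(\frac{z_i}{z_i+Z}\Big)^2=s_i\psi(s_i).$$
Jensen's inequality with weights $s_i$ gives, at every date,
$$\Phi\le\psi(h),\qquad\sum_i\psi(s_i)\ge\frac1{(1+h)^2}=\frac{\psi(h)}h.\tag{8}$$
There are always at least $N=\lceil1/h\rceil\ge2$ sellers. Fix a release date.

**Step 1: one release moves the market little.** We claim that, for $i\in S$,
$$\hat Z_i\ln(\hat Z_i/Z^-)\le\kappa G_i,\tag{9}$$
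where $\kappa=2h/(1-h)^2$ in general and $\kappa=h/(1-h)$ if $|S|=1$.

Put $\xi=D_i/Z^-$, which we may assume is positive. Lemma 3 gives $D\le hZ^+$, so $\xi\le h/(1-h)$. The left side of (9) is therefore at most $(1+\xi)D_i\le D_i/(1-h)$.

If $|S|=1$, Lemma 3 gives $D_i\le hG_i$. In general, (5) and Jensen's inequality give
$$G_i\ge\sum_j\min\{D_i,z_j^-\}\ge D_i\sum_j\frac{s_j^-}{\xi+s_j^-}\ge\frac{D_i}{\xi+h}\ge\frac{1-h}{2h}D_i.$$
This proves (9).

**Step 2: the change in the potential.** Let $j$ be a seller after the date. Put $V_j=z_j^++Z^+$ and $\hat\phi_j=(\hat z_j/(\hat z_j+\hat Z_j))^2$.

By (4), $V_j\le\hat z_j+\hat Z_j\le2\hat Z_j$. Therefore $\hat\phi_j\ge(1-\hat Z_j/V_j)^2$, and $y(V_j-y)\ge z_j^+Z^+$ for $y\in[\hat Z_j,Z^+]$. Since $\psi(s_j^+)=z_j^+Z^+/V_j^2$,
$$\hat\phi_j-\phi_j^+\ge\frac2{V_j^2}\int_{\hat Z_j}^{Z^+}(V_j-y)\,dy\ge2\psi(s_j^+)\ln\frac{Z^+}{\hat Z_j}.\tag{10}$$

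For $j\notin S$, we have $\hat\phi_j=\phi_j^-$ and $\hat Z_j=Z^-$. For $j\in S$, the quantity $\hat z_j+\hat Z_j$ is at least both $z_j^-+Z^-$ and $V_j$. So (2) gives
$$\hat\phi_j-\phi_j^-\le J_j/V_j^2.\tag{11}$$
For $j\in S$ we also have $z_j^+Z^+\le\hat z_j\hat Z_j$ by (1), and $\hat z_jG_j\le J_j$ by (2). So (9) gives
$$\psi(s_j^+)\ln(\hat Z_j/Z^-)\le\kappa J_j/V_j^2.\tag{12}$$

Firms that do not sell after the date have $\phi_j^+=0$. Combining (10)–(12) over all sellers and using (8),
$$\frac{2\psi(h)}h\ln\frac{Z^+}{Z^-}+\Phi^+-\Phi^-\le(1+2\kappa)\sum_{i\in S}\frac{J_i}{V_i^2}.\tag{13}$$

**Step 3: summing over time.** While a model sells, $z_i+Z\le V_i$ by (1). Hence (3) gives $J_i/V_i^2\le(g+r)\int\phi_i$, where the integral runs over the dates at which the model is served.

Sum (13) over the early dates of Appendix A. The potential telescopes, and (8) gives
$$\frac2h\sum_{\text{early dates}}\ln\frac{Z^+}{Z^-}\le1+(1+2\kappa)(g+r)\tau.$$
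As in Appendix A, the sum on the left is at least $\ln(Z(\tau)/2Z(0))-\ell_N$. By (7), $\lambda\le(1+2\kappa)(g+r)h$. The two values of $\kappa$ give the two stated bounds. ∎

## Appendix C: Proof of the Attainment Result (Theorem 3)

We use the following fact, which is integration by parts.

**Fact.** If $\int_0^UF(u)\,du\ge0$ for all $U\geq 0$, then $\int_0^Ue^{-cu}F(u)\,du\ge0$ for all $U\geq0$ and $c\ge0$.

**The construction.** Let $P(T)=-T$. Then $t_i=(v_i-T)_+$ and $\pi_i=t_i^2$. For any set $I$ of model owners, it follows that
$$T\ge\frac{\sum_{j\in I}v_j}{|I|+1}.\tag{14}$$

Fix $N\ge2$, $\mu>1$ and $\Delta>0$. For each integer $k>-N$ there is a firm with value $v_k=\mu^k$. Firms $k\le0$ own their models at date 0 and have empty menus. Each firm $k\ge1$ has one design, which it releases at date $k\Delta$.

Given the other firms' plans, let $v_k^2\,p(u)$ be the profit firm $k$ would earn at date $k\Delta+u$ if it owned its model then. For the parameters below, $p_0=p(0)$ does not depend on $k$. Choose the design's cost so that training at $k\Delta$ costs $v_k^2p_0/(g+r)$. Then
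$$\lambda=\frac{2\ln\mu}\Delta.$$

The payoff from releasing at $k\Delta+U$ is a positive multiple of
$$\int_U^\infty e^{-ru}\big(p(u)-p_0e^{-gu}\big)\,du,$$
where the multiple does not depend on $U$, and $U=\infty$ means never releasing. Releasing twice only adds cost. The profile is therefore an equilibrium if:

- **(i)** $p(u)\le p_0e^{-gu}$ for all feasible $u<0$;
- **(ii)** $\int_0^Ue^{-ru}(p(u)-p_0e^{-gu})\,du\ge0$ for all $U>0$.

**Parts 1 and 2.** Take $N=2$ and $\Delta=L$. If $\mu\ge2$, only the newest model sells, and $p_0=1/4$. If $\mu$ is slightly below 2, exactly the two newest sell, and $p_0=(2-1/\mu)^2/9$ is close to $1/4$.

In both cases $p=p_0$ on $[-L,L)$, and $p\le1/4\le p_0e^{gL}$ everywhere. This gives (i). Condition (ii) is clear for $U\le L$. For $U>L$, it follows from $\int_0^Le^{-ru}\,du=1/(g+r)$.

Letting $\mu\to\infty$ proves part 1, and letting $\mu\uparrow2$ proves part 2.

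**Parts 3 and 4.** Let $\mu_N>1$ solve $\sum_{j=0}^{N-1}\mu^j=N+1$. Take $\mu$ slightly below $\mu_N$, and put
$$\zeta=\frac1{N+1}\sum_{j=0}^{N-1}\mu^{-j}\in(\mu^{-N},\mu^{1-N}).$$
After release $k$, total output is $\zeta v_k$ and exactly the $N$ newest models sell. For $j\ge0$, the value of $p$ on $[j\Delta,(j+1)\Delta)$ is $p_j=(1-\zeta\mu^j)_+^2$. Choose $\Delta$ so that
$$g\Delta\sum_jp_j=p_0.\qquad\text{Then }\lambda=gc,\quad\text{where }c=2\ln\mu\sum_j\frac{p_j}{p_0}.$$

*Condition (ii).* The sequence $p_j$ is log-concave, so $p_{j+k}\,p_0\le p_jp_k$. Hence $R(u)=\int_u^\infty p$ satisfies $R(u)\le p(u)/g$, with $R(0)=p_0/g$. Thus $R'\le-gR$ almost everywhere, and $R(U)\le p_0e^{-gU}/g$. This is (ii) without discounting, and the Fact gives (ii).

*Condition (i).* Let $u\in[-(j+1)\Delta,-j\Delta)$ with $j\ge0$. Apply (14) to firm $k$ and its $N-1$ best rivals at that date, whose values sum to $\mu^{-j}((N+1)\zeta-1)v_k$. This gives
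$$\sqrt{p(u)/p_0}\le1+B(1-\mu^{-j})\le\mu^{Bj},\qquad B=\frac{\zeta-1/(N+1)}{1-\zeta}.$$
So (i) holds if $2B\ln\mu\le g\Delta$, which is the condition $Bc\le1$.

*Estimates.* The quantities $B$, $c$ and $H$ are continuous in $\mu$, so we evaluate them at $\mu=\mu_N$. There the shares are $\mu^j-1$ for $0\le j<N$. The largest share $s$ satisfies $\mu=(1-s/N)^{-1}$ and $\zeta=1/(1+s)$. Since the shares are convex in $j$ and sum to one, $s\ge2/N$.

By (1), $p_j/p_0$ is at most $1/s$ times the share of the model of age $j\Delta$. So $\sum_jp_j/p_0\le1/s$, and
$$c\le\frac{2\ln\mu}s\le2\ell_N<\frac2{N-1},\qquad B=\frac{N-s}{(N+1)s}<\frac{N-1}2.$$
Thus $Bc<1$, and the profile is an equilibrium for $\mu$ slightly below $\mu_N$.

For the lower bound, concavity gives $\sqrt{p_j/p_0}\ge1-j/(N-1)$ for $j<N$. Also $\ln\mu\ge s/N\ge2/N^2$. Hence
$$c\ge\frac4{N^2}\cdot\frac{N(2N-1)}{6(N-1)}=\frac23\Big(\frac1N+\frac1{N-1}\Big)=:\beta_N>\frac43\ell_N.$$
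This proves part 3.

Finally, $\mu^j-1\ge j\ln\mu$ gives $\ln\mu\le2/(N(N-1))$. So $\mu^j-1\le e^{2/N}j\ln\mu$ for $j<N$, and summing squares gives $H\le e^{4/N}\beta_N$. Take the least $N$ with $e^{4/N}\beta_N<h$. Then $\beta_N=(1-O(h))h$, which proves part 4. ∎

## Appendix D: Proof of the Variants (Theorem 4)

In each part we repeat Appendix A. In place of Lemma 4, we use the cruder chain
$$z_i^+w_i\le J_i\le(g+r)\int\pi_i,\qquad\pi_i\le s_i\,z_i^+Z^+,\tag{15}$$
which does not need $r\le g$. We indicate what changes.

**Part 1.** Write $g(\tau)=\mathcal E'(\tau)/\mathcal E(\tau)$, and define $J_i$ using $g$ at the release date. Short advances and postponements still give (2) and $J_i\le(z_i^+)^2$, so Lemma 3 holds.

Cancellation gives $C_i\le\int\pi_i$. Since $g$ is nondecreasing, $J_i\le\int(g(\tau)+r)\pi_i\,d\tau$. Thus
$$\ln Z(\tau)\le O(1)+\ell_N\int_0^\tau(g+r)=O(1)+\ell_N\big(\ln\mathcal E(\tau)+r\tau\big).$$
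A run at date $\tau$ costs at most $Z(\tau)^2/r$.

**Part 2.** Profits at date $\tau$ are $e^{m\tau}$ times their baseline values. Keep $\pi_i$, $z_i$ and $Z$ at their baseline values, and put $J_i=(g+r)C_ie^{-m\tau}$ for a release at $\tau$. Then (2) and Lemma 3 hold, and (3) holds with $e^{(m-r)u}$ in place of $e^{-ru}$ on the left.

If $m\le r$, this gives $J_i\le(g+r)\int\pi_i$. If $m>r$, the Fact in Appendix C with $c=m-r$ gives $J_i\le(g+m)\int\pi_i$. The right side of (7) gains a factor $e^{m(\tau+1)}$.

**Part 3.** The unique Cournot equilibrium has $z_i=t_i=(v_i-\theta T)_+/(2-\theta)$. With $\sigma=\theta/(2-\theta)\le1$, a firm of unchanged value has $z_i'=(z_i-\sigma(Z'-Z))_+$.

In Lemma 3, the right side of (4) becomes $\sigma(D-D_j)$, and the minimum in (5) becomes $\min\{\sigma D_i,z_j^-\}$. The lower bounds on $\sum_SG_i$ in the two cases become
$$\sigma\Big(ND-\sum_jD_j\Big)+D\qquad\text{and}\qquad\sum_{j\in\mathcal N}\big[D_j+\sigma(D-D_j)\big].$$
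In its own case, each is at least $(1+\sigma(N-1))D$. So Lemma 3 holds with $N$ replaced by $1+\sigma(N-1)$.

A model stops selling once $Z\ge(1+1/\sigma)Z^+$, so we use that factor in place of 2 when defining early releases. With $\xi=Z/Z^+-1$, a selling model satisfies
$$\frac{z_iZ}{z_i^+Z^+}\le(1-\sigma\xi)(1+\xi)\le\frac{(1+\sigma)^2}{4\sigma}=\frac1{\theta(2-\theta)}.$$
The last inequality of (15) gains this factor.

**Part 4.** Values now rise continuously between releases. Lemmas 2 and 3 and inequality (7) are unaffected. The finitely many exceptional releases add $O(1)$ to $\ln Z$.

Any other released model gains at most $\nu z_i^+$ in value over its life. It therefore stops selling once $Z\ge(2+\nu)Z^+$, and we use that factor to define early releases. While it sells, with $\xi=Z-Z^+$,
$$z_iZ\le\big((1+\nu)z_i^+-\xi\big)\big((1+\nu)Z^++\xi\big)\le(1+\nu)^2z_i^+Z^+.$$
So early releases add at most $(1+\nu)^2(g+r)\ell_N\tau+O(1)$ to $\ln Z$.

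Between releases, $Z$ is the sum of the sellers' values divided by one more than their number. It thus rises no faster than the fastest-rising value, whose rate is at most $\eta\nu Z+O(e^{-\eta\tau})$. The error term covers initial and exceptional models. This adds at most $\eta\nu\tau+O(1)$ to $\ln Z$.

**Part 5.** For a single release, Case 1 of Lemma 3 gives $ND\le G_i\le Z^+$ using only Lemma 1. Also (2) gives $z_i^+G_i\le J_i$, and the hypothesis gives $J_i\le\varphi^{-1}(g+r)\int\pi_i$. So we may use $G_i$ in place of $w_i$, obtaining
$$\ln Z(\tau)\le O(1)+(g+r)\ell_N\tau/\varphi.$$
A model's profit never rises, so $\varphi K(\tau)\le(\tau+1/r)Z(\tau)^2$. This replaces (7). ∎

## Appendix E: Proof of the Monopoly Result (Theorem 5)

Let $\epsilon=r/g$ and $x_k=C_ke^{g\tau_k}$. Consider a finite plan in which each release raises profit. Up to a constant, its payoff is a sum over releases of terms
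$$\frac{Je^{-r\tau}}r-xe^{-(g+r)\tau},$$
where $J$ is the rise in annual profit. As a function of $\tau\in\mathbb R$, this term has one critical point, at $J=(g+r)xe^{-g\tau}$. That point is its maximum, and the maximum is
$$W(J,x)=\frac{g}{r(g+r)^{1+\epsilon}}\,J^{1+\epsilon}x^{-\epsilon}.$$

Put $\Psi(\mu)=(1+\mu)^{1+\epsilon}-\mu^{1+\epsilon}$, which is increasing and exceeds 1 for $\mu>0$. Direct substitution gives
$$W(J,x)+W(J',x')\ge W(J+J',x')\iff(x'/x)^\epsilon\ge\Psi(J'/J).\tag{16}$$
Since $x_{k+1}/x_k=\mu_ke^{g(\tau_{k+1}-\tau_k)}$, condition (6) is equivalent to $(x_{k+1}/x_k)^\epsilon\ge\Psi(\mu_k)$.

**Necessity.** In an optimal plan, each date is a critical point, so release $k$ raises profit by $J_k=(g+r)C_k$. Put $\Delta=\tau_{k+1}-\tau_k$. Consider skipping design $k$ and releasing design $k+1$ earlier. The best unconstrained date for this merged release is
$$\tau^*=\tau_{k+1}-g^{-1}\ln(1+1/\mu_k).$$

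Suppose $\tau^*<\tau_k$. Then $C_{k+1}e^{g\Delta}<C_k+C_{k+1}$. Making the merged release at $\tau_k$ gains, in that date's money,
$$C_k+C_{k+1}e^{-r\Delta}-C_{k+1}e^{g\Delta}+J_{k+1}\frac{1-e^{-r\Delta}}r\ \ge\ C_k+C_{k+1}-C_{k+1}e^{g\Delta}>0.$$
This contradicts optimality. So $\tau^*\in[\tau_k,\tau_{k+1})$ is feasible, and optimality together with (16) gives (6).

**Sufficiency.** Assume (6), which implies $x_1<\dots<x_M$. Let the firm start without a model, and put $J_k=(g+r)C_k$. Give it $M$ designs, where design $k$ has cost $x_k$ and monopoly profit $J_1+\dots+J_k$.

Any plan is weakly improved by deleting the releases that do not beat all earlier ones. The remaining releases divide an initial segment of $\{1,\dots,M\}$ into consecutive blocks. A block $\{i,\dots,j\}$ contributes at most $W(J_i+\dots+J_j,x_j)$ to the payoff.

If $i<j$, then $J_j/(J_i+\dots+J_{j-1})\le\mu_{j-1}$. Since $\Psi$ is increasing, (16) gives
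$$W(J_i+\dots+J_j,x_j)\le W(J_i+\dots+J_{j-1},x_{j-1})+W(J_j,x_j).$$
By induction, every plan earns at most $\sum_kW(J_k,x_k)$, and the given schedule earns exactly this amount.

To realize the menu, take $P(T)=-\delta T$ and zero serving costs. Let $q_k$ be the highest Leontief quality that costs $x_k$ at date 0, and put $q_{M+1}=\infty$. Set $f=0$ below $q_1$, and
$$\omega f(q)=2\sqrt{\delta(J_1+\dots+J_k)}\qquad\text{for }q\in[q_k,q_{k+1}).$$
Models of quality below $q_1$ earn nothing and can be omitted. Every other model has the same value as some design $k$ and costs at least as much, so the schedule remains optimal. ∎
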